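# ON MINIMAX MATCHING VARIABLES IN THE DETECTION OF MEASUREMENT BIAS

Claude

*Autonomous unpublished manuscript*

Outside the Rasch model the total score is generally not Bayes sufficient, and matching on it makes unbiased items appear to function differentially. It is asked whether another grouping of the response patterns would do better when the item discriminations are known only to lie within a factor $R$ of one another. The minimax problem is solved for long tests, with exact constants. Among all variables that serve every item and have subexponentially many strata, the total score comes closest to Bayes sufficiency in the worst case. When each item may have its own matching variable, an optimal rule is to count the studied item with probability $4R/(R+1)^2$. For two normal groups, the least attainable worst-case sum of spurious Mantel-Haenszel differences is $(R-1)/(R+1)$ times the product of the impact and the unreliability of the test. Omitting the studied item has a better worst case than including it exactly when $R>9$.

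Key words: measurement bias, differential item functioning, Bayes sufficiency, Mantel-Haenszel procedure, minimax, reliability.

## Introduction

Observed-score studies of differential item functioning (DIF) compare groups within the strata of a manifest variable $Z$ that stands in for a latent variable $W$. Meredith and Millsap (1992) showed that an unbiased item is safe in such a comparison if $Z$ is Bayes sufficient, that is, if the item and $W$ are independent given $Z$. Their discussion ends in a dilemma. The full response pattern is always sufficient, but it leaves nothing to compare, and merging patterns into strata ordinarily forfeits sufficiency. Since patterns must be merged, one may ask which way of merging them does the least harm.

Earlier work concerns exact validity or particular scores. Holland and Thayer (1988) justified the total score, studied item included, under the Rasch model. Zwick (1990) showed that the justification does not extend to monotone models. The resulting errors have been simulated (Donoghue, Holland, & Thayer, 1993; Roussos & Stout, 1996), and simulations of two-parameter tests have favored including the studied item (Tan, Xiang, Dorans, & Qu, 2010). Guo and Dorans (2019) derived population formulas for unweighted and discrimination-weighted scores. Lockwood and McCaffrey (2016) proved that in common measurement models no single function of error-prone covariates gives exact matching. Wallin and Huang (2026) review the field. To our knowledge, no sharp bound valid for all matching variables has been given.

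Suppose that the largest discrimination is at most $R$ times the smallest. Let two normal groups differ by $I$ points in mean total score (the impact) on a long unbiased test of reliability $\rho$. The absolute Mantel-Haenszel differences in proportion correct, summed over items, will be shown to have the following worst-case values in units of $(1-\rho)I$.

| Matching variable | Worst case | Minimax among |
|---|---|---|
| Rest score (studied item omitted) | $1$ | |
| Total score | $2\dfrac{\sqrt R-1}{\sqrt R+1}$ | variables common to all items, if $\rho\ge 1/2$ |
| Studied item counted with probability $\dfrac{4R}{(R+1)^2}$ | $\dfrac{R-1}{R+1}$ | common and item-specific variables |

The first line is essentially the classical residual confounding left by a fallible covariate (Cochran, 1968), which also motivates the regression correction of Shealy and Stout (1993). The contribution lies in the other two lines, and especially in the last column, where the competitors may be nonlinear, nonmonotone, or randomized. The same two constants govern the distance from Bayes sufficiency when nothing is assumed about the distribution of $W$.

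## Preliminary Definitions

Let $X=(X_1,\dots,X_n)$ be dichotomous item scores, $W$ a real latent variable, and $V$ a demographic variable. Three assumptions are in force:

1. The items are independent given $W$, with $p_i(w)=\operatorname{pr}(X_i=1\mid w)\in(0,1)$.
2. $X$ and $V$ are independent given $W$, so that all manifest DIF is spurious.
3. For $w<w'$, the increments $t_i=\operatorname{logit}p_i(w')-\operatorname{logit}p_i(w)$ satisfy

$$0\le t_i\le R\,t_j\quad\text{for all } i,j. \tag{1}$$

Here $1\le R\le\infty$. The value $R=1$ gives the Rasch model. For $R=\infty$, (1) is read as $t_i\ge0$ and gives the general monotone model. Put

$$\lambda=\frac{\sqrt R-1}{\sqrt R+1},\qquad \mu=\frac{R-1}{R+1},\qquad a_R=1-\mu^2=\frac{4R}{(R+1)^2},$$

with limiting values at $R=\infty$. The total score is $S=\sum X_i$, the true score is $T=\sum p_i(W)$, and the error variance is $\sigma_E^2=E(S-T)^2$.

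A *matching scheme* assigns to each item a finite-valued variable $Z_i$, computed from $X$ and possibly an independent random number. It is *common* if $Z_1=\dots=Z_n$. The scheme $Z^a$ is

$$Z_i^a=S-X_i+BX_i,$$

where $B$ is an independent Bernoulli variable with mean $a$. Thus $Z^1$ is the total score and $Z^0$ is the rest score.

The *Bayes deficiency* of a scheme is

$$\Delta=\sum_i\min_\gamma E\,\bigl|\operatorname{pr}(X_i=1\mid Z_i,W)-\gamma(Z_i)\bigr|. \tag{2}$$

It vanishes exactly when each $Z_i$ is Bayes sufficient for its item. By Jensen's inequality, replacing $W$ by $V$ in (2) cannot increase it, so $\Delta$ bounds the spurious DIF for every demographic variable. For $V\in\{0,1\}$, define also

$$D_i=\frac{E\operatorname{Cov}(X_i,V\mid Z_i)}{E\operatorname{Var}(V\mid Z_i)},\qquad D=\sum_i|D_i|. \tag{3}$$

The index $D_i$ is the within-stratum group difference in proportion correct, averaged with Mantel-Haenszel weights.

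The useless choices $Z_i=X$ and $Z_i=X_i$ must be excluded. A sequence of schemes, one for each $n$, is called *regular* if

- (A) each $Z_i$ has at most $K_n$ values, where $\log K_n=o(n)$, and
- (B) $\sum_iE|\operatorname{pr}(X_i=1\mid Z_i)-p_i|=o(n)$, uniformly over independent items with arbitrary success probabilities $p_i$.

Condition (A) allows far more strata than are used in practice. Condition (B) says that a typical item score is not revealed by its own stratum. For common schemes (B) follows from (A) by Pinsker's inequality, since the mutual informations between the $X_i$ and $Z$ sum to at most $\log K_n$.

Below, $\|\cdot\|$ is the sum of absolute coordinates, and $(a,\kappa)$ is any one of the pairs

$$(0,\,1),\qquad(1,\,2\lambda),\qquad(a_R,\,\mu). \tag{4}$$

## Basic Theorems

This section bounds the errors of $Z^a$ at every test length. First fix $W$, and hence the vector $p=(p_i)$, its sum $T$, and $s^2=\sum p_i(1-p_i)$. Let $P(z)=\operatorname{pr}(S=z)$, $r_i(z)=\operatorname{pr}(S-X_i=z)$, and $m_i(z)=\operatorname{pr}(X_i=1\mid S=z)$. Then $\sum_i m_i(z)=z$, and

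$$P(z)=p_ir_i(z-1)+(1-p_i)r_i(z),\qquad P(z)m_i(z)=p_ir_i(z-1). \tag{5}$$

By Newton's inequalities, $P$ and $r_i$ are log-concave. Hence they are unimodal, and $m_i(z)$ is nondecreasing in $z$. Let $M$ be a mode of $P$.

**Lemma 1.** For every $i$, $r_i(z)\ge r_i(z-1)$ if $z<M$, and $r_i(z)\le r_i(z-1)$ if $z>M$. Moreover $|M-T|\le1$, and

$$\|m(z)-p\|+|z-T|\le2\max(|z-T|,1). \tag{6}$$

**Proof.** If $r_i(z)>r_i(z-1)$, then unimodality and (5) give $P(z)>P(z-1)$, so $z\le M$. Similarly, $r_i(z)<r_i(z-1)$ gives $P(z+1)<P(z)$, so $z\ge M$. This proves the first assertion. By (5),

$$P(z)\{m_i(z)-p_i\}=p_i(1-p_i)\{r_i(z-1)-r_i(z)\}.$$

Thus $m(z)\ge p$ coordinatewise for $z>M$, and $m(z)\le p$ for $z<M$. Summing coordinates gives $|M-T|\le1$, and $\|m(z)-p\|=|z-T|$ for $z\ne M$. The last equality also holds for $z=0$ and $z=n$.

It remains to treat $z=M$ with $0<M<n$. If $M\ge T$, the left side of (6) is

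$$2\sum_i\{m_i(M)-p_i\}^+\le2\sum_i\{m_i(M)-m_i(M-1)\}=2.$$

The case $M<T$ is symmetric. $\square$

The bound on the mode is due to Darroch (1964). For $Z^a$ the sum in (B) equals $aE\|m(S)-p\|\le s+2$, so these schemes are regular.

**Lemma 2.** Let $\omega$ be a probability vector, and let $(b_i)$ satisfy (1) with $\sum\omega_ib_i=1$. Then $\sum\omega_i|b_i-a|\le\kappa$.

**Proof.** The cases $a=0$, $R=1$, and $R=\infty$ are immediate. Otherwise let $\epsilon$ and $y$ be the sums of $\omega_i$ and of $\omega_ib_i$ over $\{i:b_i>a\}$, and put $x=1+(R-1)\epsilon$. By (1), $y(1-\epsilon)\le R\epsilon(1-y)$, so $y\le R\epsilon/x$. Hence

$$y-a\epsilon\le\frac{R+a-R/x-ax}{R-1}\le\frac{(\sqrt R-\sqrt a)^2}{R-1}.$$

Now $\sum\omega_i|b_i-a|=2(y-a\epsilon)-1+a$. Substituting $a=1$ and $a=a_R$ gives the bounds $2\lambda$ and $\mu$. $\square$

The constant $\lambda$ is familiar as the contraction coefficient of Birkhoff (1957). Now define

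$$f(z,p)=a\,m(z)+(1-a)p,\qquad k(z,p)=2+10(z-T)^2/s^2,$$

and note that $Ek(S,p)=12$.

**Lemma 3.** If $\operatorname{logit}p'-\operatorname{logit}p$ or its negative satisfies (1), then

$$\|f(z,p')-f(z,p)\|\le\kappa|T'-T|+k(z,p)+k(z,p'),$$

where primes denote quantities computed from $p'$.

**Proof.** Assume $p'\ne p$. Let $\bar v_i=p_i(1-p_i)/s^2$, and let $t$ be the difference of logits. Then $p_i'-p_i=t_i\tilde v_i$, where $\tilde v_i$ is an average of $x(1-x)$ over values $x$ between $p_i$ and $p_i'$. In particular, $|\tilde v_i-p_i(1-p_i)|\le|p_i'-p_i|$. Put $\omega=\tilde v/\|\tilde v\|$. Since $s'^2\le s^2+|T'-T|$,

$$\|\omega-\bar v\|\le2\min\Bigl(1,\frac{|T'-T|}{s^2}\Bigr)\le\frac{4|T'-T|}{\max(s^2,s'^2)}. \tag{7}$$

By symmetry the last bound also holds for $\|\omega-\bar v'\|$.

For $0<z<n$, add one constant to all the logits of $p$ to obtain a vector $p^*$ with sum $z$. This leaves the distribution of $X$ given $S$ unchanged, so $\|m(z)-p^*\|\le2$ by (6). For the pair $p,p^*$ one has $p^*-p=(z-T)\omega$, and (7) gives

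$$\|m(z)-p-(z-T)\bar v\|\le2+2(z-T)^2/s^2. \tag{8}$$

This also holds for $z=0,n$, where the left side is at most $2|z-T|$ and $|z-T|\ge s^2$.

Return to the pair $p,p'$. Apart from two errors bounded by (8), $f(z,p')-f(z,p)$ equals

$$\{p'-p-a(T'-T)\omega\}+a(z-T')(\bar v'-\omega)-a(z-T)(\bar v-\omega).$$

Lemma 2, with $b_i=t_i/\sum\omega_jt_j$, bounds the norm of the first term by $\kappa|T'-T|$. By (7) and $|T'-T|\le|z-T|+|z-T'|$, the other two contribute at most $8(z-T)^2/s^2+8(z-T')^2/s'^2$. $\square$

The vectors $p(w)$ lie on a coordinatewise nondecreasing curve $g(t)$, $0\le t\le n$, with $\sum g_i(t)=t$. For $R=\infty$, take their closure together with $(0,\dots,0)$ and $(1,\dots,1)$, and bridge the gaps by segments. For $R<\infty$, take the closure and bridge the gaps on the logit scale, and prolong any bounded end in the direction $\pm(1,\dots,1)$. Since (1) defines a closed convex cone, it then holds between any two interior points of the curve. In both cases $p=g(T)$ and $\|g(z)-p\|=|z-T|$. By (6),

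$$\|f(z,p)-g(z)\|\le a\|m(z)-p\|+|z-T|\le2\max(|z-T|,1). \tag{9}$$

The next lemma, still at fixed $W$, relates the strata of $Z_i^a$ to those of $S$.

**Lemma 4.** Let $P_i(z)=\operatorname{pr}(Z_i^a=z)$. Then

$$\sum_{i,z}\bigl|E[\{X_i-g_i(z)\}1(Z_i^a=z)]-P(z)\{f_i(z,p)-g_i(z)\}\bigr|\le4, \tag{10}$$

$$\sum_z\max_i|P_i(z)-P(z)|\le4P(M). \tag{11}$$

**Proof.** The summand in (10) is $(1-a)|r_i(z)-P(z)|\,|p_i-g_i(z)|$. By (5), it is at most

$$|r_i(z)-r_i(z-1)|\,\bigl\{|p_i-g_i(M)|+|g_i(z)-g_i(M)|\bigr\}.$$

The first part sums to at most $2|T-M|\le2$. By Lemma 1 and summation by parts, the second sums to

$$\sum_{j=0}^{n-1}\sum_ir_i(j)\{g_i(j+1)-g_i(j)\}.$$

This is at most 2, because $r_i(j)\le P(j)+P(j+1)$.

For (11), note that $P_i-P=(1-a)(r_i-P)$. If $z>M$ or $z<M-1$, Lemma 1 and (5) place $r_i(z)$ between $P(z)$ and $P(z+1)$. Each tail therefore telescopes to at most $P(M)$. Each of the two remaining terms is also at most $P(M)$. $\square$

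**Theorem 1.** For every test satisfying (1) and every distribution of $W$,

$$\Delta(Z^1)\le2\sqrt{\sigma_E^2+1},\qquad\Delta(Z^a)\le\kappa\,E|S-T|+20.$$

**Proof.** Take $\gamma=g_i$ in (2). The first bound follows from (9). For the second, we claim that

$$\|f(z,p)-g(z)\|\le\kappa|z-T|+k(z,p)+4.$$

If $R=\infty$, then $\kappa=1+a$, and the claim follows from (6) and the first inequality in (9). If $z=0$ or $n$, the left side is $(1-a)|z-T|\le(z-T)^2/s^2$. Otherwise apply Lemma 3 with $p'=g(z)$, for which $k(z,p')=2$ and $\|f(z,p')-p'\|\le2$. Taking expectations and adding (10) completes the proof. $\square$

**Corollary 1.1.** If a monotone test has reliability $\rho=1-\sigma_E^2/\operatorname{Var}S$, the deficiency of the total score per item is at most $(1-\rho+4/n^2)^{1/2}$.

**Proof.** Use $\operatorname{Var}S\le n^2/4$. $\square$

For two groups, put $h=E\operatorname{Var}(V\mid S)$ and $J=E\operatorname{Cov}(T,V\mid S)/h$. Thus $J$ is the difference in true scores that survives matching on $S$. Put also

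$$\beta=E\max_z\operatorname{pr}(S=z\mid W),\qquad\zeta=4+4\sqrt{\beta(\sigma_E^2+1)}.$$

**Theorem 2.** Suppose that $\operatorname{pr}(V=1\mid w)$ is nondecreasing, and let $c_i=E\operatorname{Cov}(X_i,V\mid Z_i^a)$. Then

$$\sum_i|c_i|\le\kappa hJ+12+\zeta,\qquad|E\operatorname{Var}(V\mid Z_i^a)-h|\le2\beta.$$

For $a=0$, also $\sum c_i\ge hJ-\zeta$.

**Proof.** Let $\pi(z)=E(V\mid S=z)$ and $\pi_i(z)=E(V\mid Z_i^a=z)$, with any value in $[0,1]$ on an empty stratum. Then

$$\operatorname{pr}(S=z)\{\pi(z)-\pi_i(z)\}=E[\{V-\pi_i(z)\}\{P(z\mid W)-P_i(z\mid W)\}].$$

Hence $E\max_i|\pi_i(S)-\pi(S)|\le4\beta$ by (11).

Start from $c_i=E[\{V-\pi_i(Z_i^a)\}\{X_i-g_i(Z_i^a)\}]$. By (10), replacing this by $E[\{V-\pi_i(S)\}\{f_i(S,p(W))-g_i(S)\}]$ costs at most 4, summed over $i$. By (9) and the Cauchy-Schwarz inequality, then replacing $\pi_i$ by $\pi$ costs at most $\zeta-4$. Therefore

$$\bigl\|c-E\operatorname{Cov}\{f(S,p(W)),V\mid S\}\bigr\|\le\zeta.$$

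For $a=0$ we have $f=p$, which gives the last assertion.

Given $S=z$, the two group distributions of $W$ have a monotone likelihood ratio, as in Theorem 6 of Meredith and Millsap (1992). They can thus be realized as $W_0\le W_1$. The conditional covariance above is

$$\pi(z)\{1-\pi(z)\}\,E\{f(z,p(W_1))-f(z,p(W_0))\}.$$

Apply Lemma 3 and average over $z$. The main term gives $\kappa hJ$, and the remainders give at most $Ek(S,p(W))=12$.

Finally, $E\operatorname{Var}(V\mid Z)=\min_{0\le\gamma\le1}E\{V-\gamma(Z)\}^2$. This changes by no more than the total variation distance between laws of $(V,Z)$, which here is at most $2\beta$ by (11). $\square$

## The Normal Case

We now let the test grow while its reliability stays fixed. Fix $R<\infty$, $\rho\in(0,1)$, $\delta\ge0$, and $\operatorname{pr}(V=1)\in(0,1)$. Given $V$, let $W$ be normal with mean $\delta V$ and variance $\rho/(1-\rho)$. For each $n$, choose probabilities $p_i^0$, uniformly bounded away from 0 and 1. Put $v_i=p_i^0(1-p_i^0)$ and $\sigma^2=\sum v_i$, which is of order $n$. Consider the two-parameter logistic tests

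$$\operatorname{logit}p_i(w)=\operatorname{logit}p_i^0+b_iw/\sigma. \tag{12}$$

Let $\mathcal B_n$ be the set of positive vectors $b$ that satisfy (1) and $|\sigma^{-2}\sum v_ib_i-1|\le n^{-1/4}$. The latter condition fixes the unit of $W$. Define

$$U=\Bigl(S-\sum p_i^0\Bigr)\Big/\sigma,\qquad I=E(S\mid V=1)-E(S\mid V=0).$$

Every denominator in (3) is at least $h_0=E\operatorname{Var}(V\mid W)>0$. The letter $C$ denotes constants independent of $n$, $i$, $b$, and the scheme. The standard normal density and distribution function are $\varphi$ and $\Phi$.

One consequence of the Cauchy-Schwarz inequality will be used repeatedly. If $F$ has second moment at most $C$ under two laws at total variation distance $d$, then

$$|EF-E'F|\le2\sqrt{Cd}. \tag{13}$$

**Lemma 5.** Uniformly over $b\in\mathcal B_n$:

i. the within-group reliability tends to $\rho$, $\sigma_E/\sigma\to1$, $I/\sigma\to\delta$, and $\beta\to0$;

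ii. the law of $W$ given $(S,V)$ approaches, in expected total variation, the normal law with mean $\rho U+(1-\rho)\delta V$ and variance $\rho$;

iii. $E|E(W\mid S,V)-\rho U-(1-\rho)\delta V|\to0$.

**Proof.** For fixed $w$, Taylor expansion gives $E(U\mid w)\to w$ and $\operatorname{Var}(U\mid w)\to1$. These quantities are bounded in absolute value by $C|w|$ and $C$. The local limit theorem for sums of independent Bernoulli variables states that

$$\sup_z|sP(z)-\varphi\{(z-T)/s\}|\le C/s$$

(see Pitman, 1997). Dominated convergence now gives (i).

With Chebyshev's inequality for the tails, the local limit theorem also gives

$$\sum_z\bigl|\operatorname{pr}(S=z\mid w)-\sigma^{-1}\varphi\{U(z)-w\}\bigr|\to0.$$

The sum is bounded uniformly in $w$. Integrating shows that the law of $(V,W,S)$ is within $o(1)$ of the measure obtained by using $\sigma^{-1}\varphi(U-w)$ as the likelihood. Under that measure, $W$ has exactly the conditional law in (ii). Part (iii) follows from (ii) and (13). $\square$

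**Theorem 3.** Let $\delta>0$. Uniformly over $b\in\mathcal B_n$,

$$D(Z^a)\le\{\kappa+o(1)\}(1-\rho)I,$$

with equality for the rest score.

**Proof.** The variable $(T-\sum p_i^0)/\sigma$ converges to $W$ in mean. Part (iii) of Lemma 5 therefore gives $J=(1-\rho)\delta\sigma+o(\sigma)$, and part (i) gives $\zeta=o(\sigma)$. Apply Theorem 2. $\square$

## Arbitrary Matching Variables

It remains to show that no regular scheme does better. The scheme may be chosen with knowledge of $p^0$, $R$, and the distribution of $(V,W)$. Only $b$ is unknown. There is nothing to prove if $R=1$, so let $1<R<\infty$.

The argument draws the discriminations at random. A regular variable is then distributed almost as it would be under the Rasch model, although the individual items still follow their own slopes.

### Random Discriminations

Write $\mathbb P_b$ for the law under (12), and $\mathbb Q$ for the Rasch law $b=(1,\dots,1)$. Let $b_1,\dots,b_n$ be independent draws from a fixed distribution with mean 1 on two positive values in ratio $R$. Averaging over $b$ is denoted by $\operatorname{Av}$. By Chebyshev's inequality, $b\in\mathcal B_n$ with probability tending to 1. Let $d_b(Z)$ be the total variation distance between the laws of $(V,W,Z)$ under $\mathbb P_b$ and $\mathbb Q$.

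**Lemma 6.** If $\log K_n=o(n)$, then $\operatorname{Av}d_b(Z)\to0$, uniformly over matching variables with at most $K_n$ values.

**Proof.** By dominated convergence it suffices to bound the distance at a fixed $w$, uniformly in $Z$. Constants in this proof may depend on $w$. Let $q_i$ be the item probabilities under $\mathbb Q$, and put

$$y_i=\frac{X_i-q_i}{\sqrt{q_i(1-q_i)}},\qquad\alpha_i=\frac{p_i(w)-q_i}{\sqrt{q_i(1-q_i)}}.$$

The likelihood ratio of $\mathbb P_b$ to $\mathbb Q$ is $L_b(X)=\prod(1+\alpha_iy_i)$. Because $\operatorname{Av}b_i=1$, Taylor expansion gives $|\operatorname{Av}\alpha_i|\le C/n$ and $\operatorname{Av}\alpha_i^2\le C/n$.

Under $\mathbb Q$, let $X'$ be a conditionally independent copy of $X$ given $Z$. The chi-square divergence between the two laws of $Z$ is $\chi_b^2=E\{L_b(X)L_b(X')\}-1$. Average over $b$ and use $1+x\le e^x$ on each of the nonnegative factors. This gives

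$$\operatorname{Av}\chi_b^2\le Ee^G-1,\qquad G=\sum_i\{(y_i+y_i')\operatorname{Av}\alpha_i+y_iy_i'\operatorname{Av}\alpha_i^2\}.$$

Since $|G|\le C$, the right side is at most $CE|G|$.

If $X$ and $X'$ were independent, $G$ would be a sum of $n$ independent centered terms bounded by $C/n$. Hoeffding's lemma would then give $Ee^{x|G|}\le2e^{Cx^2/n}$ for $x>0$. The relative entropy of the actual law of $(X,X')$ from the independent one is their mutual information, which is at most $\log K_n$. The variational inequality for relative entropy therefore gives

$$xE|G|\le\log(2K_n)+Cx^2/n.$$

Optimizing over $x$ yields $E|G|\le C\{\log(2K_n)/n\}^{1/2}$. The total variation distance is at most $(\chi_b^2)^{1/2}$, and the lemma follows. $\square$

Averaging a chi-square divergence over random perturbations is a standard device (Ingster & Suslina, 2003). Acharya, Canonne, and Tyagi (2020) apply it to compressed observations.

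### Contrasts

Both (2) and (3) can be bounded below by correlating the items with a *contrast*, a bounded function of $(V,W,Z)$ with mean zero in each stratum. Let $\nu(Z)$ be the median of $W$ given $Z$ under $\mathbb Q$. With $\bar\psi_b=E_b(\psi\mid Z)$, two types are needed:

$$\text{first type:}\quad\psi=V,\qquad u_b=\frac{\psi-\bar\psi_b}{E_b\operatorname{Var}_b(V\mid Z)};$$

$$\text{second type:}\quad\psi=\operatorname{sign}\{W-\nu(Z)\},\qquad u_b=\frac{\psi-\bar\psi_b}{1+|\bar\psi_b|}.$$

Write $u_{i,b}$ for the contrast formed from $Z_i$, and let $c_i(b)=E_b(u_{i,b}X_i)$. For the first type, $\sum|c_i(b)|=D$. For the second, $|u_{i,b}|\le1$ and $E_b(u_{i,b}\mid Z_i)=0$, so $\sum|c_i(b)|\le\Delta$.

With $L=d\mathbb P_{b'}/d\mathbb P_b$, both types satisfy

$$E_b(u_b-u_{\mathbb Q})^2\le Cd_b(Z),\qquad E_b(u_{b'}-u_b)^2\le CE_b(L-1)^2. \tag{14}$$

To see this, note that $E_b|\bar\psi_b-\bar\psi_{\mathbb Q}|=E_b\{\gamma(Z)(\psi-\bar\psi_{\mathbb Q})\}$ for a suitable sign $\gamma(Z)$. This expectation vanishes under $\mathbb Q$, so it is at most $4d_b(Z)$. Also $E_b\{L(\psi-\bar\psi_{b'})\mid Z\}=0$, so $|\bar\psi_{b'}-\bar\psi_b|\le2E_b(|L-1|\mid Z)$. The denominator of the first type is at least $h_0$ and changes by at most the total variation distance. Each contrast is a Lipschitz function of these quantities, which proves (14).

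**Lemma 7.** For either type of contrast, a regular common scheme satisfies

$$\sup_{b\in\mathcal B_n}\sigma^{-1}\sum_i|c_i(b)|\ge\lambda\,E_{\mathbb Q}\{u_{\mathbb Q}(2W-U)\}-o(1), \tag{15}$$

and every regular scheme satisfies

$$\sup_{b\in\mathcal B_n}\sigma^{-1}\sum_i|c_i(b)|\ge\mu\min_iE_{\mathbb Q}(u_{i,\mathbb Q}W)-o(1). \tag{16}$$

**Proof.** Put $\xi_i=X_i-p_i^0$, so that $c_i(b)=E_b(u_{i,b}\xi_i)$.

*(Common schemes.)* Let $b_i=\sqrt R$ with probability $1/(1+\sqrt R)$, and $b_i=1/\sqrt R$ otherwise. Set $\epsilon_i=1$ in the first case and $\epsilon_i=-1$ in the second. Then

$$\operatorname{Av}b_i=1,\qquad\operatorname{Av}\epsilon_i=-\lambda,\qquad\operatorname{Av}\epsilon_ib_i=\lambda.$$

Let $H=\sigma^{-1}\sum\epsilon_i\xi_i$. Given $b$ and $w$, both $H$ and $U$ have second moments at most $C(1+w^2)$. The quantity $\sigma^{-1}\sum\epsilon_ic_i(b)=E_b(u_bH)$ is thus bounded, and the vectors outside $\mathcal B_n$ contribute $o(1)$ to its average. By (14) and Lemma 6, the left side of (15) is at least

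$$\operatorname{Av}E_b(u_{\mathbb Q}H)-o(1).$$

Now treat $b$ as random jointly with the other variables. At fixed $w$, the likelihood of $X_i$ relative to that at $p_i^0$ is $1+b_iw\xi_i/\sigma+O(1/n)$. By Bayes' rule,

$$E(\epsilon_i\mid w,X)=\frac{-\lambda+\lambda w\xi_i/\sigma}{1+w\xi_i/\sigma}+O(1/n)=-\lambda+2\lambda w\xi_i/\sigma+O(1/n).$$

Hence

$$E(H\mid w,X)=-\lambda U+2\lambda w\,\sigma^{-2}\sum\xi_i^2+O(n^{-1/2}).$$

Given $w$, the $\xi_i^2$ are independent and bounded, with means $v_i+O(n^{-1/2})$. So $\sigma^{-2}\sum\xi_i^2\to1$ in mean. By dominated convergence in $w$,

$$E\,|E(H\mid W,X)-\lambda(2W-U)|\to0.$$

Given $(W,X)$, the pair $(V,Z)$ is independent of $b$. It follows that

$$\operatorname{Av}E_b(u_{\mathbb Q}H)=\lambda\operatorname{Av}E_b\{u_{\mathbb Q}(2W-U)\}+o(1).$$

The variable $(Z,S)$ has at most $(n+1)K_n$ values. Lemma 6 and (13) therefore allow $\operatorname{Av}E_b$ to be replaced by $E_{\mathbb Q}$, giving (15).

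*(General schemes.)* Let $b_i=1\pm\mu$ with equal probabilities. Fix $i$ and the other coordinates of $b$, and let superscripts $\pm$ refer to the two values of $b_i$. The ratio $L=d\mathbb P^+/d\mathbb P^-$ satisfies

$$|\log L|\le2|W|/\sigma,\qquad|\log L-2\mu W\xi_i/\sigma|\le CW^2/n.$$

Since $W$ has all exponential moments, $L-1=2\mu W\xi_i/\sigma+O(1/n)$ in root mean square. By (14), $u_i^+-u_i^-$ has root mean square $O(n^{-1/2})$. Expanding $c_i^+-c_i^-=E^-\{(Lu_i^+-u_i^-)\xi_i\}$ gives

$$c_i^+-c_i^-=\frac{2\mu}{\sigma}E^-(u_i^-W\xi_i^2)+E^-\{(u_i^+-u_i^-)\xi_i\}+O(1/n).$$

Substitute $\xi_i^2=v_i+(1-2p_i^0)\xi_i$, and put $\eta_i=E^-|E^-(\xi_i\mid Z_i,W)|$. Conditioning on $(V,W,Z_i)$ and using the Cauchy-Schwarz inequality bounds both terms linear in $\xi_i$ by $C(\eta_i/n)^{1/2}$. With (13) and (14), we obtain

$$\sigma(c_i^+-c_i^-)=2\mu v_iE_{\mathbb Q}(u_{i,\mathbb Q}W)+O\bigl(\eta_i^{1/2}+d^-(Z_i)^{1/2}+n^{-1/2}\bigr). \tag{17}$$

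Conditioning on $b_i=1-\mu$ at most doubles the average of a nonnegative quantity. Also, $E|p_i(W)-p_i^0|=O(n^{-1/2})$. Condition (B) and Lemma 6 therefore show that the remainder in (17), averaged over $i$ and the other coordinates, tends to zero.

Both $b^+$ and $b^-$ lie in $\mathcal B_n$ with probability tending to 1, uniformly in $i$. On that event use $|c_i^+|+|c_i^-|\ge c_i^+-c_i^-$. Summing over $i$ gives

$$\operatorname{Av}\Bigl\{1(b\in\mathcal B_n)\,\sigma^{-1}\sum_i|c_i(b)|\Bigr\}\ge\mu\sum_i\frac{v_i}{\sigma^2}E_{\mathbb Q}(u_{i,\mathbb Q}W)-o(1),$$

which implies (16). $\square$

The problem has now been reduced to the Rasch model, under which $(V,W)$ and $(X,Z)$ are independent given $S$.

### Two Groups

**Theorem 4.** In the normal case with $\delta>0$, every regular scheme satisfies

$$\liminf_{n\to\infty}\ \sup_{b\in\mathcal B_n}\frac{D}{(1-\rho)I}\ \ge\ \frac{R-1}{R+1},$$

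and $Z^{a_R}$ attains this limit. If $\rho\ge1/2$, every regular common scheme satisfies the same inequality with $2(\sqrt R-1)/(\sqrt R+1)$ on the right, and the total score attains that limit.

**Proof.** Work under $\mathbb Q$, and let $u$ be the contrast of the first type for any matching variable $Z$. Then $E(uV)=1$.

The posterior of $W$ increases with $S$ in likelihood ratio, so $\pi(S)=E(V\mid S)$ is nondecreasing. Two nondecreasing functions of $S$ have nonnegative covariance under any distribution. Hence

$$E(uU)=\frac{E\operatorname{Cov}\{\pi(S),U\mid Z\}}{E\operatorname{Var}(V\mid Z)}\ge0.$$

By part (iii) of Lemma 5, uniformly in $Z$,

$$E(uW)=\rho E(uU)+(1-\rho)\delta+o(1),$$

$$E\{u(2W-U)\}=(2\rho-1)E(uU)+2(1-\rho)\delta+o(1).$$

Insert these in (16) and (15), and recall that $I/\sigma\to\delta$. Theorem 3 gives attainment. $\square$

**Corollary 4.1.** For $\rho\ge1/2$, the limiting worst case of the rest score is smaller than that of the total score if and only if $R>9$.

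**Proof.** By Theorems 3 and 4 the two limits are 1 and $2\lambda$, and $2\lambda>1$ means $\sqrt R>3$. $\square$

### Distance from Bayes Sufficiency

Let $\Delta_n^*$ be the supremum of the deficiency of a scheme over all $n$-item tests satisfying (1) and all distributions of $W$. Neither normality nor a parametric response function is assumed.

**Theorem 5.** Let $1\le R\le\infty$. Every regular scheme satisfies

$$\liminf_{n\to\infty}\frac{\Delta_n^*}{\sqrt{n/(2\pi)}}\ge\mu,$$

and $Z^{a_R}$ attains this limit. Every regular common scheme satisfies the inequality with $2\lambda$ in place of $\mu$, and the total score attains that limit.

**Proof.** At fixed $W$ we have $E|S-T|\le s\le\sqrt n/2$. By the central limit theorem, $E|S-T|/s\to\sqrt{2/\pi}$ whenever $s\to\infty$. Thus $E|S-T|\le\{1+o(1)\}\sqrt{n/(2\pi)}$ uniformly, and Theorem 1 gives the upper bounds.

For the lower bounds it suffices to treat finite $R$, since the classes of tests increase with $R$. Take the normal case with $\delta=0$ and $p_i^0=1/2$, so that $\sigma=\sqrt n/2$. Use the second type of contrast. Under $\mathbb Q$ it is $u=\operatorname{sign}\{W-\nu(Z)\}$, and

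$$E(uW)=E|W-\nu(Z)|,\qquad E\{u(2W-U)\}=E|W-\nu(Z)|+E\{u(W-U)\}.$$

Since $\nu(Z)^2\le2E(W^2\mid Z)$, all variables on the right have bounded second moments. By part (ii) of Lemma 5 and (13), we may replace $W$ there by $\rho U+\sqrt\rho\,N$, where $N$ is an independent standard normal variable. The error is $o(1)$, uniformly in $Z$. With $x=\{\rho U-\nu(Z)\}/\sqrt\rho$, this gives

$$E(uW)=\sqrt\rho\,E|N+x|+o(1)\ge\sqrt{2\rho/\pi}-o(1),$$

$$E\{u(2W-U)\}\ge\sqrt\rho\,EF(x)-(1-\rho)E|U|-o(1).$$

Here, for a real number $x$,

$$F(x)=E\{|N+x|+N\operatorname{sign}(N+x)\}=E|N+x|+2\varphi(x).$$

The derivative $F'(x)=2\Phi(x)-1-2x\varphi(x)$ has the sign of $x$, so $F(x)\ge F(0)=2\sqrt{2/\pi}$. Also $EU^2\to1/(1-\rho)$. Hence

$$E\{u(2W-U)\}\ge2\sqrt{2\rho/\pi}-\sqrt{1-\rho}-o(1).$$

Apply Lemma 7, let $n\to\infty$, and then let $\rho\to1$. $\square$

For common schemes the proof uses only Condition (A), and that condition is sharp when $R>1$. Fix $0<\epsilon<1$, and let $Z$ record the first $\lfloor\epsilon n\rfloor$ responses together with the sum of the others. There are at most $2^{\epsilon n}(n+1)$ strata. The recorded items contribute nothing to (2), and Theorem 1 applied to the others gives the smaller constant $2\lambda\sqrt{1-\epsilon}$. This gain comes from making the recorded items untestable.

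## Discussion

The usual argument for the total score is its sufficiency under the Rasch model. Theorems 4 and 5 supply an argument that does not need that model. When one variable must serve all items and the discriminations are unknown, no regular alternative improves the limiting worst case. This covers fixed item weights, thick matching, any fixed number of subscores, and arbitrary nonlinear groupings.

The advice to include the studied item depends more heavily on the Rasch model. The optimal inclusion probability is 1 at $R=1$, $8/9$ at $R=2$, $.64$ at $R=4$, and $.36$ at $R=9$. For moderate $R$, full inclusion loses little: its constant at $R=4$ is $2/3$, against the optimal $3/5$. This agrees with the simulations that favor inclusion. Over all monotone tests, however, the rest score is minimax, and inclusion doubles the worst-case deficiency.

Meredith and Millsap (1992) also asked how reliable a matching variable must be for unbiased items to appear nearly invariant. In the normal case, Theorem 4 gives an answer in terms of the reliability of the test. A regular scheme can hold the limiting worst-case spurious DIF to a fraction $\epsilon$ of the impact if and only if

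$$(1-\rho)\,\frac{R-1}{R+1}\le\epsilon.$$

These conclusions have limits. They concern dichotomous items, a univariate $W$, and errors summed over a test. The optimality statements are asymptotic, and the additive constants in Theorems 1 and 2 are too large for numerical use at ordinary lengths, apart from the first bound in Theorem 1. The two-group theorem holds reliability fixed as the test grows, and it leaves the best common variable undetermined when $\rho<1/2$.

Finally, the lower bounds do not apply to procedures that use group membership in forming the match, as the correction of Shealy and Stout (1993) does. Nor do they apply to procedures that use the discriminations, as weighted scores and latent variable methods do. The theorems show that a regular matching procedure needs additional information of this kind to improve on the constants found here.

## References

Acharya, J., Canonne, C. L., & Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory, 66*, 7835–7855.

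Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society, 85*, 219–227.

Cochran, W. G. (1968). Errors of measurement in statistics. *Technometrics, 10*, 637–666.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics, 35*, 1317–1321.

Donoghue, J. R., Holland, P. W., & Thayer, D. T. (1993). A Monte Carlo study of factors that affect the Mantel-Haenszel and standardization measures of differential item functioning. In P. W. Holland & H. Wainer (Eds.), *Differential item functioning* (pp. 137–166). Hillsdale, NJ: Erlbaum.

Guo, H., & Dorans, N. J. (2019). *Observed scores as matching variables in differential item functioning under the one- and two-parameter logistic models: Population results* (RR-19-06). Princeton, NJ: Educational Testing Service.

Holland, P. W., & Thayer, D. T. (1988). Differential item performance and the Mantel-Haenszel procedure. In H. Wainer & H. I. Braun (Eds.), *Test validity* (pp. 129–145). Hillsdale, NJ: Erlbaum.

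Ingster, Y. I., & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

Lockwood, J. R., & McCaffrey, D. F. (2016). Matching and weighting with functions of error-prone covariates for causal inference. *Journal of the American Statistical Association, 111*, 1831–1839.

Meredith, W., & Millsap, R. E. (1992). On the misuse of manifest variables in the detection of measurement bias. *Psychometrika, 57*, 289–311.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A, 77*, 279–303.

Roussos, L. A., & Stout, W. F. (1996). Simulation studies of the effects of small sample size and studied item parameters on SIBTEST and Mantel-Haenszel Type I error performance. *Journal of Educational Measurement, 33*, 215–230.

Shealy, R., & Stout, W. (1993). A model-based standardization approach that separates true bias/DIF from group ability differences and detects test bias/DTF as well as item bias/DIF. *Psychometrika, 58*, 159–194.

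Tan, X., Xiang, B., Dorans, N. J., & Qu, Y. (2010). *The value of the studied item in the matching criterion in differential item functioning (DIF) analysis* (RR-10-13). Princeton, NJ: Educational Testing Service.

Wallin, G., & Huang, Q. (2026). *Differential item functioning: Methodological advances in detection, identification, and interpretation*. arXiv:2611.31696.

Zwick, R. (1990). When do item response function and Mantel-Haenszel definitions of differential item functioning coincide? *Journal of Educational Statistics, 15*, 185–197.
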